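# Non-uniqueness for Hamilton-Jacobi-Isaacs equations with fast gradient-dependence

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Uniqueness of viscosity solutions is known for a large class of convex Hamiltonians that are superlinear in the adjoint variable, non-uniformly in the state. We show that it fails without convexity, already for quadratic Hamiltonians with smooth coefficients. We construct an equation $u_t+a\,u_{x_1}u_{x_2}+\langle b,u_x\rangle+q=0$ in the plane, with time-dependent, $C^\infty$, compactly supported coefficients, which has an infinite-dimensional family of continuous, compactly supported viscosity solutions with zero initial datum. Each of them is a uniform limit of values of one fixed differential game, as a bound on the controls tends to infinity along a suitable sequence. Non-uniqueness follows for a stationary equation in $\mathbb R^3$ and, with a uniformly continuous initial datum, for an autonomous equation $u_t+|\Sigma_1(x)u_x|^2-|\Sigma_2(x)u_x|^2=0$ in $\mathbb R^4$ with smooth $\Sigma_i$. If the two squares are replaced by different powers and the $\Sigma_i$ are bounded and Lipschitz, continuous solutions of linear growth are unique. For quadratic Hamiltonians with bounded Lipschitz coefficients, we also show that the Hölder exponent $1/2$, above which a bounded solution is unique, is sharp.

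## 1. INTRODUCTION AND PRELIMINARIES

The classical uniqueness proof for continuous viscosity solutions of the Cauchy problem

$$(1.1)\qquad u_t+H(t,x,u_x)=0\quad\text{in }]0,T[\times\mathbb R^n,\qquad u(0,\cdot)=g,$$

rests on an estimate of the form

$$(1.2)\qquad |H(t,x,p)-H(t,x',p)|\le\omega\big(|x-x'|(1+|p|)\big),$$

where $\omega$ is a modulus (see [1], [4]). This estimate fails for a Hamiltonian as simple as $x^2p^2$. F. Rampazzo and C. Sartori [12] showed that it is not needed for Bellman equations with unbounded controls, locally Lipschitz dynamics and coercive costs. Their Hamiltonians are convex in $p$, and they left the non-convex case for future work.

The first case to be decided is

$$(1.3)\qquad H(t,x,p)=\langle \mathbf A(t,x)p,p\rangle+\langle b(t,x),p\rangle+q(t,x),$$

with an indefinite matrix $\mathbf A$. This is the Isaacs Hamiltonian of a game in which the dynamics is affine in two unbounded controls and the cost is quadratic in them. A model equation is

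$$(1.4)\qquad u_t+|\Sigma_1(x)u_x|^2-|\Sigma_2(x)u_x|^2=0 .$$

F. Da Lio and O. Ley [5] proved comparison for (1.4) when one of the two quadratic forms dominates the other, and for certain Hamiltonians $h(t,x)|p|^2$ with $h$ changing sign. In [6] they describe the general non-convex problem as widely open. S. Koike and O. Ley [9] treated stationary equations whose Hamiltonian is convex in one region and concave in another, or is a minimum of convex ones. See also [11] for games with one unbounded control and slow growth, and [10] for games with two unbounded controls.

Uniqueness is known to fail when the coefficients are merely continuous ([4]; see also [3]), or when solutions grow too fast at infinity (see the examples in [9]). Two recent results are closer to our problem. H. V. Tran and Y. Yu [13, Theorem 1.2] construct a nowhere differentiable function $g$ and a smooth $H(x,p)$ such that $H(x,g_x)=c$ in the viscosity sense for every $c\in[1,2]$. The functions $g-ct$ then solve the same Cauchy problem. That Hamiltonian is obtained by separating the semidifferentials of $g$, and has no prescribed form in $p$. S. S. Ghoshal, A. Sylla and P. Venkatesh [8] prove non-uniqueness of unbounded entropy solutions for the conservation law with flux $xp^2$. Their solutions do not conserve mass at $x=0$, so they do not yield continuous solutions of (1.1).

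In this paper we show that the uniqueness problem for (1.3) and (1.4) has a negative answer, even for $C^\infty$ coefficients. Section 2 states the main result, which concerns a time-dependent Hamiltonian (1.3) in the plane with compactly supported coefficients and $g=0$. We deduce from it a stationary example in $\mathbb R^3$ and an example of the form (1.4) in $\mathbb R^4$. Section 3 contains the construction. There the solutions are obtained as limits of values of a single game with bounded controls, so this natural approximation does not select one of them. Section 4 gives two conditions that restore uniqueness. The first is Hölder continuity with exponent above $1/2$, and we prove that this exponent is sharp for Lipschitz coefficients. The second is that the two exponents in (1.4) be different. An auxiliary existence result is proved in the Appendix.

Some questions remain open. Our smooth coefficients are not analytic, the initial datum in the example for (1.4) is not smooth, and the example at exponent $1/2$ has coefficients that are only Lipschitz. We do not study the vanishing viscosity limit.

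We use the stability of viscosity solutions under locally uniform limits, and the following standard result (see [1], [4]).

**(S)** Let $H$ be continuous, vanish for large $|x|$, and satisfy
$$|H(t,x,p)-H(t,x',p')|\le C\big(|p-p'|+|x-x'|(1+|p|)\big).$$
Then (1.1) is uniquely solvable in the class of bounded, uniformly continuous functions. If $u$ is a subsolution and $v$ a supersolution in this class, then $\sup_x(u-v)$ is non-increasing in $t$.

Vector fields are identified with derivations, and $e^{sX}$ is the flow of $X$. We write $\langle x\rangle\doteq(1+|x|^2)^{1/2}$.

## 2. NON-UNIQUENESS OF CONTINUOUS SOLUTIONS

**Definition 2.1.** A continuous function $u$ is a *subsolution* [resp. *supersolution*] of $u_t+H(t,x,u_x)=0$ if, for every $\phi\in C^1$, one has $\phi_t+H(t,x,\phi_x)\le0$ [resp. $\ge0$] at each local maximum [resp. minimum] point of $u-\phi$. It is a *solution* if it is both. Stationary equations are treated in the same way.

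For $\delta>0$, let $\mathcal M_\delta$ be the set of $1$-Lipschitz functions $\mu:[0,\delta]\to\mathbb R$ with $\mu(0)=0$.

**Theorem 2.1.** *There exist $a,b_1,b_2,q\in C_c^\infty(]0,1[\times\mathbb R^2)$, a number $\delta>0$, and a continuous non-decreasing map $\gamma$ of $[0,1]$ onto $[0,\delta]$ with the following property. For every $\mu\in\mathcal M_\delta$, the equation*

$$(\mathrm{HJ})\qquad u_t+a\,u_{x_1}u_{x_2}+b_1u_{x_1}+b_2u_{x_2}+q=0\quad\text{in }]0,1[\times\mathbb R^2$$

*has a solution $u^\mu\in C([0,1]\times\mathbb R^2)$ which vanishes for $t=0$ and for $|x|\ge1$, and satisfies*

$$(2.1)\qquad u^\mu(t,0)=\mu(\gamma(t))\qquad\forall t\in[0,1].$$

*Moreover, for all $\mu,\nu\in\mathcal M_\delta$ and $t\in[0,1]$,*

$$(2.2)\qquad \|u^\mu(t,\cdot)-u^\nu(t,\cdot)\|_\infty\le\max_{[0,\gamma(t)]}|\mu-\nu| .$$

*Proof.* This is contained in Theorem 3.1. □

**Remark 2.1.** By (2.1) and (2.2), the solutions with zero initial datum contain an isometric copy of $\mathcal M_\delta$. The example is local, so it can be placed on a torus. Adding dummy variables gives bounded examples in every dimension $n\ge2$.

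For the two corollaries we extend the coefficients by zero, and $u^\mu$ and $\gamma$ as constants in time, outside $[0,1]$. Since the coefficients vanish near $t=0$ and $t=1$, each $u^\mu$ then solves (HJ) in $\mathbb R\times\mathbb R^2$.

**Corollary 2.1** (Stationary equations). *There is a Hamiltonian $H(\xi,P)$ of the form (1.3) on $\mathbb R^3$, with $C^\infty$ coefficients that are constant outside a compact set, such that $U+H(\xi,U_\xi)=0$ has infinitely many continuous solutions tending to zero at infinity.*

*Proof.* Let $\xi=(\tau,x)$. The functions $U=e^{-\tau}u^\mu(\tau,x)$ solve
$$U+U_\tau+e^\tau a\,U_{x_1}U_{x_2}+b_1U_{x_1}+b_2U_{x_2}+e^{-\tau}q=0.\qquad\square$$

**Corollary 2.2** (The model equation). *There are $C^\infty$ matrices $\Sigma_1,\Sigma_2$ on $\mathbb R^4$, bounded together with all their derivatives, such that (1.4) has two uniformly continuous solutions which coincide at $t=0$ and differ at every $t>0$.*

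*Proof.* Use the variables $(\tau,x,z)\in\mathbb R\times\mathbb R^2\times\mathbb R$. Let $\mathbf A$ be the symmetric matrix of the form
$$p_\tau p_z+a\,p_1p_2+(b_1p_1+b_2p_2)p_z+q\,p_z^2,$$
with the coefficients evaluated at $(\tau,x)$. Set $\Sigma_1\doteq(I+\mathbf A)/2$ and $\Sigma_2\doteq(I-\mathbf A)/2$, so that $|\Sigma_1P|^2-|\Sigma_2P|^2=\langle\mathbf AP,P\rangle$.

For $\alpha\in\mathbb R$ let $\nu_\alpha(r)\doteq(r-\gamma(\alpha))^+$, and define
$$U\doteq z+u^0(\tau,x),\qquad U'\doteq z+u^{\nu_{\tau-t}}(\tau,x).$$
By (2.2), these functions are uniformly continuous and agree at $t=0$. At $x=0$ their difference is $\gamma(\tau)-\gamma(\tau-t)$, which is not identically zero when $t>0$.

A test function $\phi$ touching $U'$ has $\phi_z=1$ at the contact point. Its restriction to the set where $z$ and $\alpha=\tau-t$ are fixed is a test function for $u^{\nu_\alpha}$, with time derivative $\phi_t+\phi_\tau$. Hence $U'$ solves (1.4). The same argument applies to $U$. □

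## 3. A DIFFERENTIAL GAME WITH UNBOUNDED CONTROLS

Let $L_i(t,x,p)=\langle f_i(t,x),p\rangle+l_i(t,x)$, $i=0,1,2$, have coefficients in $C_c^\infty(]0,1[\times\mathbb R^2)$. Consider

$$H\doteq L_0+L_1L_2=\max_{c_1\in\mathbb R}\min_{c_2\in\mathbb R}\big\{L_0+(c_1+c_2)L_1+(c_1-c_2)L_2-c_1^2+c_2^2\big\}.$$

After a reversal of time, this is the Isaacs Hamiltonian of the game with dynamics and running cost
$$\dot x=-f_0-(c_1+c_2)f_1-(c_1-c_2)f_2,\qquad \ell=c_1^2-c_2^2-l_0-(c_1+c_2)l_1-(c_1-c_2)l_2 .$$
If either control is frozen at zero, the uniqueness theorem of [12] applies (to $-u$ in the concave case).

Let $H^M$ be the Hamiltonian obtained by imposing $|c_1|,|c_2|\le M$. It satisfies (S). Let $V_M$ be the corresponding solution of (1.1) with $g=0$ and $T=1$. By [7], $V_M$ is the value of the game with these bounded controls.

**Theorem 3.1.** *One can choose $L_0,L_1,L_2$, $\delta$ and $\gamma$ so that $u_t+H=0$ has the form* (HJ) *and the following holds. For every $\mu\in\mathcal M_\delta$ there is a sequence $M_j\to\infty$ such that $V_{M_j}$ converges uniformly to a function $u^\mu$, and these functions have the properties stated in Theorem 2.1. In particular, $V_M(1,0)$ has no limit as $M\to\infty$.*

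We first describe the mechanism. Where $u$ has a very steep ramp in $x_1$, the term $a\,u_{x_1}u_{x_2}$ acts as a fast transport in $x_2$, even if $a$ is tiny. This transport can compress a gentle profile in $x_2$ into a lower but much steeper ramp, which then drives the same process in $x_1$. In the opposite direction, each ramp can spread the value at its center over the previous one. Repeating this many times lets tiny shifts of the steepest ramp add up to a change of fixed size. The bound $M$ decides which ramp is the steepest. Cascades whose limit depends on where a regularization cuts them off are known for linear transport with rough velocity fields (see [2]). Here the data are smooth, and the solution itself supplies the large velocities.

We shall write $H^M=L_0+\pi_M(L_1,L_2)$, where
$$\pi_M(P,P')\doteq\rho_M(P+P')-\rho_M(P-P'),\qquad \rho_M(r)\doteq\max_{|c|\le M}(cr-c^2).$$
The function $\rho_M$ is even, convex and $M$-Lipschitz, and equals $r^2/4$ for $|r|\le2M$. Hence $\pi_M$ has the sign of $PP'$, and

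$$(3.1)\qquad |\pi_M|\le2M\min\{|P|,|P'|\},\qquad \pi_M=PP'\ \text{ if }\ |P|+|P'|\le2M .$$

**Scales and profiles.** Set
$$\varepsilon_k\doteq e^{-k!},\quad h_k\doteq2^{-k^3},\quad \delta_k\doteq\tfrac12h_{k+2},\quad r_k\doteq\frac{\varepsilon_{k+1}}{\varepsilon_{k-1}},\quad T_k\doteq\log\frac1{1000\,r_k}.$$
Then $T_k\to\infty$, $T_k\le(k+1)!$, and

$$(3.2)\qquad T_k^2\,h_{k+1}/h_k\to0 .$$

The *level* $k$ ranges over the integers $k\ge k_0$, where $k_0$ is fixed and large.

Let $x_k$ mean $x_1$ for odd $k$ and $x_2$ for even $k$, and put $y_k\doteq x_k/\varepsilon_k$. Thus $y_k$ and $y_{k-2}$ are the same coordinate at two scales. Define the rectangles
$$R_k(\alpha,\beta)\doteq\{|y_k|\le\alpha,\ |y_{k-1}|\le\beta\},\qquad S_k\doteq R_k(1,1),\qquad D_k\doteq R_{k-1}(256,1).$$
They satisfy
$$S_{k-1}\subset D_k\subset S_{k-2},\qquad D_{k+1}\subset\operatorname{int}D_k\subset\{|x|<1\}.$$

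Fix a smooth even function $\chi$ supported in $]-1,1[$, with $\chi=1$ on $[-\frac12,\frac12]$ and $-4\le\chi'\le0$ on $[0,\infty[$. Fix a smooth odd function $F$ with $0\le F'\le1$, $F'=1$ on $[-257,257]$, and $F'=0$ outside $[-500,500]$. Define
$$Y_k\doteq\chi(y_{k-2})\frac{\partial}{\partial y_k},\qquad X_k\doteq T_k\,\chi(y_{k-1})\,y_{k-1}\frac{\partial}{\partial y_{k-1}},\qquad Z_k\doteq3T_k\,\chi\Big(\frac{y_{k-1}}{256}\Big)\,y_{k-1}\frac{\partial}{\partial y_{k-1}} .$$
The field $Y_k$ commutes with $X_k$ and $Z_k$, and equals $\partial/\partial y_k$ for $|y_k|\le1000$. Finally, set $\psi_{k_0}\doteq0$ and
$$g_k\doteq h_{k+1}F(1000\,y_{k-1}),\qquad \psi_{k+1}\doteq\psi_k-g_k+h_{k+1}F(y_{k+1}),\qquad \varphi_k\doteq\psi_k-h_kF(y_k).$$
So $\psi_k$ is the sum of the $k$-th ramp $h_kF(y_k)$ and a background $\varphi_k$. For $k>k_0$, the background involves only the variables $y_j$ with $j<k$.

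**Lemma 3.1** (Compression). *There is a smooth function $\Theta_k(s,x)$, $s\in[0,1]$, such that $U\doteq\psi_k+\Theta_k$ satisfies*
$$U_s=h_kAB,\qquad A\doteq h_k^{-1}X_k(U-\varphi_k+g_k),\qquad B\doteq h_k^{-1}Y_k(U-\varphi_k+g_k).$$
*Moreover:*

- (i) *$|A|\le1$, $0\le B\le1$, and $B=1$ for $|y_k|\le256$;*
- (ii) *$|\Theta_k|\le h_k$, and $\Theta_k=0$ if $s=0$, or $x=0$, or $x\notin S_{k-1}$;*
- (iii) *$U(1,\cdot)=\psi_{k+1}$ on $D_{k+1}$.*

*Proof.* Write $h,g,X,Y$ for $h_k,g_k,X_k,Y_k$, and let $f\doteq hF(y_k)$. Then $Xf=Yg=0$ and $Yf=hF'(y_k)$. Consider the system
$$hA=(Xg)(e^{sBX}x),\qquad hB=(Yf)(e^{sAY}x)$$
in the unknowns $A,B$. We have $|Xg|+|X^2g|\le CT_k^2h_{k+1}$ and $|Y^2f|\le Ch$. By (3.2), substituting the first equation into the second gives a contraction in $B$. So the system has a unique solution, which is smooth in $(s,x)$ and satisfies $|A|\le1$ and $0\le B\le1$. Define $U$ by
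$$U-\varphi_k+g\doteq f(e^{sAY}x)+g(e^{sBX}x)-hsAB .$$
The system says that the right-hand side is stationary in $A$ and $B$. We may therefore differentiate it with $A$ and $B$ frozen. Its derivatives along $X$, along $Y$ and in $s$ are $hA$, $hB$ and $hAB$, as required.

Clearly $U(0,\cdot)=\psi_k$. Also $A=0$ if $y_{k-1}=0$ or $|y_{k-1}|\ge1$, and $B=0$ if $|y_{k-2}|\ge1$. This gives (ii).

If $|y_k|\le256$, then $e^{sAY}x$ lies in $\{|y_k|\le257\}$. Hence $B=1$ and $U-\varphi_k+g=f+g\circ e^{sX}$. The field $X$ is linear for $|y_{k-1}|\le\frac12$, and $g$ is constant on each side of this strip. Therefore $g\circ e^X=h_{k+1}F(1000\,e^{T_k}y_{k-1})=h_{k+1}F(y_{k+1})$, which proves (iii). □

**The time schedule.** The interval $[0,1]$ is the only *cycle* of level $k_0$. Each cycle of level $k$ is cut into four equal parts, called in order its *compression slot*, *inner phase*, *release slot* and *flushing slot*. The three slots have level $k$. The inner phase is cut into $\delta_k/\delta_{k+1}$ equal intervals. These are cycles of level $k+1$, called the *children* of the given cycle. A cycle of level $k$ has length $4^{k_0-k}\delta_k/\delta_{k_0}$.

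Let $\gamma$ be the Cantor-type function with $\gamma(0)=0$ which is constant on every slot and increases by $\delta_k$ across every cycle of level $k$. Put $\delta\doteq\delta_{k_0}$. Choose a sequence $(\mu_k)$ in $\mathcal M_\delta$ having every element of $\mathcal M_\delta$ as a cluster point in the uniform norm. Set $m_k\doteq\mu_k\circ\gamma$. For a cycle $I=[t_0,t_1]$ of level $k$, let
$$d_I\doteq m_k(t_1)-m_k(t_0),\qquad\text{so that }|d_I|\le\delta_k .$$

**The data of the game.** Fix $0\le\vartheta_0\in C_c^\infty(]0,1[)$ with $\int\vartheta_0^2=1$. On a slot $J$ put
$$\vartheta(t)\doteq|J|^{-1/2}\vartheta_0\Big(\frac{t-\min J}{|J|}\Big),\qquad s(t)\doteq\int_{\min J}^t\vartheta^2\in[0,1].$$
To the slots of a cycle $I$ of level $k$ we attach the following objects.

| slot | $\sigma$ | $X$ | $\varphi$ | $\lambda$ | $\kappa$ | model solution $U$ |
|---|---|---|---|---|---|---|
| compression | $-1$ | $X_k$ | $\varphi_k-g_k$ | $\varepsilon_k^{-3/4}$ | $d_I\,\chi(y_{k-1}/2)$ | $\psi_k+\Theta_k(s,\cdot)$ |
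| release | $+1$ | $X_k$ | $\varphi_k-g_k$ | $\varepsilon_k^{-3/4}$ | $0$ | $\psi_k+\Theta_k(1-s,\cdot)$ |
| flushing | $+1$ | $Z_k$ | $\varphi_k$ | $\varepsilon_k^{-1/4}$ | $0$ | $\psi_k$ |

On each slot define
$$L_0\doteq-\frac{\vartheta^2\kappa}{h_k}\langle Y_k,p-\varphi_x\rangle,\qquad L_1\doteq\frac{\vartheta\lambda}{h_k}\langle Y_k,p-\varphi_x\rangle,\qquad L_2\doteq\frac\vartheta\lambda\big(\sigma\langle X,p-\varphi_x\rangle+\kappa\big).$$
At times belonging to no slot set $L_i\doteq0$. The terms containing $\kappa$ cancel in $H$:

$$(3.3)\qquad H=\sigma\vartheta^2h_k^{-1}\langle Y_k,p-\varphi_x\rangle\langle X,p-\varphi_x\rangle .$$

Thus $u_t+H=0$ has the form (HJ), and by Lemma 3.1 the model $U$ is a classical solution on its slot.

We check that the coefficients are smooth. Since $\partial/\partial y_k=\varepsilon_k\,\partial/\partial x_k$, every coefficient of every $L_i$ contains a factor not exceeding $\varepsilon_k^{1/4}$. For large $k$, the numbers $h_k^{-1}$, $T_k$ and $|J|^{-1}$ are at most $\varepsilon_{k-1}^{-1}=\varepsilon_k^{-1/k}$. So the $C^N$ norms of the remaining factors are bounded by a power of $\varepsilon_k^{-1/k}$ depending only on $N$. Hence

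$$(3.4)\qquad\text{on slots of level $k$, the coefficients of the $L_i$ have $C^N$ norm at most }C_N\,\varepsilon_k^{1/5}.$$

The sum over all levels therefore converges in every $C^N$.

On a slot of level $k$, outside a compact subset of $\operatorname{int}D_k$, we have either $L_0=L_1=0$ or $L_0=L_2=0$. So $H$ and all the $H^M$ vanish there. In particular, multiplying $L_1$ and $L_2$ by a fixed cut-off function equal to $1$ on the unit ball changes neither $H$ nor $H^M$. After doing so, all coefficients belong to $C_c^\infty(]0,1[\times\mathbb R^2)$.

**The games with bounded controls.** From now on $K$ is a large integer and
$$M=M(K)\doteq\varepsilon_K^{-1/2}.$$
A slot is called *resolved* if its level is less than $K$, or if it is a flushing slot of level $K$.

**Lemma 3.2** (Propagation). *Let $v$ solve $v_t+H^M=0$ on a resolved slot of level $k$. Let $m_0\in\mathbb R$ and $w\doteq v-U-m_0$.*

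- (i) *Both $\max_{D_k}|w|$ and $\max_{S_{k-1}}|w|$ are non-increasing in time. On a flushing slot this remains true if $U$ is replaced by $\varphi_k+h_kF(y_k+\theta)$, with a constant $|\theta|\le1$.*

*Assume also that $|w|\le h_k$ on $D_k$ at the beginning of the slot.*

- (ii) *On a compression slot, if $w=0$ on $R_k(4,1)$ at the beginning, then $w=0$ on $S_k$ at the end.*
- (iii) *On a release slot, if $w=0$ on $R_k(64,4r_k)$ at the beginning, then $w=0$ on $R_k(16,2r_k)$ at the end.*
- (iv) *On a flushing slot, if $w=0$ on $R_k(16,2r_k)$ at the beginning, then $w=0$ on $R_k(4,64)$ at the end.*

*In cases* (ii)–(iv), *$w(t,0)=0$ throughout the slot.*

*Proof.* Write $h=h_k$ and $Y=Y_k$. Call a smooth function $W$ a *barrier* if $U+W$ is a classical supersolution and $U-W$ a classical subsolution on $D_k$. Near $\partial D_k$ we have $H^M=0$, so there $w$ is constant in time and a barrier is non-decreasing. By the maximum principle, an inequality $|w|\le W$ on $D_k$ at one time persists at later times.

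Put $A\doteq h^{-1}X(U-\varphi)$ and $B\doteq h^{-1}Y(U-\varphi)$. They satisfy Lemma 3.1(i) on all three kinds of slot, and $A=0$ on a flushing slot. Suppose that $|YW|\le2h$ and $|XW|\le12T_kh$. On a resolved slot we have $1\le\lambda\le\varepsilon_K^{-1/4}$ and $\vartheta,T_k\le\varepsilon_K^{-1/K}$. So $|L_1|+|L_2|\le2M$ along $U\pm W$, and $H^M=H$ there by (3.1). In view of (3.3), such a function $W(s,x)$ is a barrier provided that, for both signs,

$$(3.5)\qquad W_s+\sigma\big[A\,YW+(B\pm h^{-1}YW)\,XW\big]\ge0 .$$

In particular constants are barriers, which proves (i) for $D_k$.

Next let $P=P(y_{k-1})$ be smooth, even, zero on $[-1,1]$ and increasing on $[1,\infty[$. On compression and release slots $XP=YP=0$, so $P$ may be added to any barrier. On a flushing slot, along $U\pm P$ we have $L_0=0$, $L_1\ge0$ and $\pm L_2\ge0$. Hence $\pm H^M\ge0$, and $P$ is a barrier. This also holds for the shifted profile in (i). Given $\eta>0$, by continuity we can choose $P$ so that $|w|\le\max_{S_{k-1}}|w|+\eta+P$ on $D_k$ at a given time. Letting $\eta\to0$ proves (i) for $S_{k-1}$.

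For the remaining statements take $W\doteq h(1-\zeta_1\zeta_2)$, where
$$\zeta_1\doteq\chi\Big(\frac{y_k}{\alpha(1-s/2)}\Big),\qquad \zeta_2\doteq\chi\Big(\frac{y_{k-1}}{\beta(s)}\Big).$$
We choose

- $\alpha=4$ and $\zeta_2\equiv1$ in case (ii);
- $\alpha=64$ and $\beta\equiv4r_k$ in case (iii);
- $\alpha=16$ and $\beta(s)=2r_k(64/r_k)^s$ in case (iv).

Since $\chi'$ vanishes on $[-\frac12,\frac12]$, we have $-\partial_s\zeta_1\ge\frac\alpha4|Y\zeta_1|\ge|Y\zeta_1|$. We also have $X\zeta_2\le0$ and $\partial_s\zeta_2\le-\frac12X\zeta_2$. In case (iv) the last inequality holds because $\beta\le128$, so that $Z_k$ is linear on the support of $\zeta_2$, and because $\beta'/\beta=T_k+\log64000\le\frac32T_k$. Therefore
$$W_s\ge|YW|-\tfrac12XW,\qquad 0\le XW\le12T_kh,\qquad |YW|\le8h/\alpha .$$
In case (ii), $XW=0$, and (3.5) follows from $|A|\le1$. In cases (iii) and (iv), $\sigma=1$, $|YW|\le h/2$, and $B=1$ wherever $XW\ne0$. So (3.5) holds again.

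In cases (iii) and (iv) the hypotheses give $|w|\le W$ on $D_k$ at $s=0$. In case (ii) they give $|w|\le W+\eta+P$ for any $\eta>0$ and a suitable $P$. Finally, $W$ vanishes at the origin for all $s$, and on the required rectangle at $s=1$. □

Let $u_K$ be the continuous function with $u_K(0,\cdot)=0$ whose time derivative is that of the model $U$ on slots of level less than $K$, and zero at all other times. A release undoes the preceding compression, so $u_K$ takes the same values at both ends of every cycle. By Lemma 3.1(iii) and induction, $u_K=\psi_k$ on $D_k$ at the ends of each cycle of level $k\le K$. Hence $u_K=U$ on $D_k$ during every resolved slot of level $k$. Moreover $u_K(t,0)=0$ for all $t$.

**Proposition 3.1.** *There are numbers $e_K\to0$ such that, for every cycle $I$ of level $k\le K$,*

$$(3.6)\qquad |V_M(t,x)-u_K(t,x)-m_K(t)|\le h_k+e_K\qquad\forall(t,x)\in I\times D_k .$$

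*Moreover, $|V_M(t,0)-m_K(t)|\le h_K+e_K$ for all $t\in[0,1]$.*

*Proof.* Define $\widetilde H\doteq H^M$ on resolved slots, $\widetilde H\doteq L_0$ on compression slots of level $K$, and $\widetilde H\doteq0$ at all other times. This Hamiltonian satisfies (S). Let $v$ be the corresponding solution with zero initial datum, and put $w\doteq v-u_K$ and $m\doteq m_K$.

On a compression slot $J$ of level $K$ the equation is linear, and

$$(3.7)\qquad (v-\varphi_K)(t,x)=(v-\varphi_K)\big(\min J,\ e^{(s\kappa/h_K)Y_K}x\big).$$

This flow preserves $D_K$ and moves $y_K$ by at most $\delta_K/h_K$. On $D_K$ we have $u_K-\varphi_K=h_KF(y_K)$. So, for any constant $m_0$, such a slot increases $\max_{D_K}|w-m_0|$ by at most $\delta_K$.

*Step 1.* We claim that, for every cycle $I=[t_0,t_1]$ of level $k\le K$:

- (a) $|w-m(t)|\le h_k$ on $I\times D_k$;
- (b) if $k<K$, then $w=m(t_0)$ on $S_k$ when the inner phase of $I$ begins;
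- (c) $w=m(t_1)$ on $R_k(4,64)$ at time $t_1$.

There are finitely many such cycles, and we verify the claims in chronological order. Recall that $m$ is constant on every slot.

For (a), suppose first that $k\ge k_0+2$, and let $I'=[t_0',t_1']$ be the cycle of level $k-2$ containing $I$. By (b), the quantity $\max_{S_{k-2}}|w-m(t_0')|$ is zero when the inner phase of $I'$ begins. By Lemma 3.2(i) it does not increase on slots of level $k-1$. Nor does it increase on resolved slots of level $j\ge k$, since $D_j\subset S_{k-2}$ and nothing changes outside $D_j$. The only other changes occur on compression slots of level $K$, and $I'$ contains $\delta_{k-2}/\delta_K$ of these. So the quantity is at most $\delta_{k-2}$ throughout the inner phase. Since $|m(t)-m(t_0')|\le\delta_{k-2}$ and $2\delta_{k-2}=h_k$, (a) follows. For $k=k_0$ and $k=k_0+1$, argue in the same way with $\max_{\mathbb R^2}|w|$, starting from $t=0$.

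For (b), note that $w=m(t_0)$ on $R_k(4,1)$ at time $t_0$. This is trivial if $k=k_0$. If $I$ is a first child, it follows from (b) for its parent, since $R_k(4,1)\subset S_{k-1}$. Otherwise it follows from (c) for the preceding child. Now apply (a) and Lemma 3.2(ii).

For (c) with $k<K$, we use (c) for the last child of $I$. It gives $w=m(t_1)$ on $R_{k+1}(4,64)=R_k(64,4r_k)$ when the release slot of $I$ begins. Now apply (a) and Lemma 3.2(iii), (iv).

For (c) with $k=K$, let $I'=[t_0',t_1']$ be the parent of $I$. Throughout the inner phase of $I'$,

$$(3.8)\qquad v=m(t_0')+\varphi_K+h_KF\big(y_K+\theta(t)\big)\quad\text{on }S_{K-1}.$$

Here $h_K\theta$ starts from $0$, changes by $s(t)\,d_{I''}$ during the compression slot of each child $I''$, and is otherwise constant. In particular $|\theta|\le\delta_{K-1}/h_K\le1$. Indeed, (3.8) holds initially by (b). Compression slots preserve it by (3.7), because $\kappa=d_{I''}$ on $S_{K-1}$. Flushing slots preserve it by Lemma 3.2(i).

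When the flushing slot of $I$ begins, $h_K\theta=m(t_1)-m(t_0')$. Hence $w=m(t_1)$ on $R_K(16,1)$, and (a) and Lemma 3.2(iv) give (c).

The last assertion of Lemma 3.2 also shows that $v(t,0)=m(t)$ on all slots of level less than $K$. Every other time lies in a cycle of level $K$. By (a), we get $|v(t,0)-m(t)|\le h_K$ for all $t$.

*Step 2.* It remains to compare $v$ with $V_M$. Let $p$ be the spatial gradient of a test function touching $v$ at $(t,x)$. We estimate $E\doteq|H^M-\widetilde H|(t,x,p)$, which vanishes unless $t$ lies in an unresolved slot.

On a compression or release slot of level $K$, we have $E=|\pi_M(L_1,L_2)|$. If $|y_{K-2}|\ge1$, then $L_1=0$ and $E=0$. If $|y_{K-1}|\ge1$, then $X_K=0$. Otherwise $x\in\operatorname{int}S_{K-1}$, and (3.8) gives $p=v_x$ and $\langle X_K,p-\varphi_x\rangle=X_Kg_K$. In the last two cases $|L_2|\le2\vartheta/\lambda$, so (3.1) gives
$$E\le4M\vartheta/\lambda\le4\,\varepsilon_K^{1/4-1/K}.$$

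On a slot of level $j>K$, we have $E=0$ unless $x\in\operatorname{int}D_j\subset\operatorname{int}S_{K-1}$. There $|p|\le\varepsilon_K^{-1}$ by (3.8). Using (3.1) and (3.4),
$$E\le|L_0|+2M|L_2|\le C\,\varepsilon_{K+1}^{1/5}\,\varepsilon_K^{-2}.$$

Thus $E\le e_K$ with $e_K\to0$. It follows that $v-e_Kt$ and $v+e_Kt$ are a subsolution and a supersolution for $H^M$. By (S), $|V_M-v|\le e_K$. □

*Proof of Theorem 3.1.* Fix $\mu\in\mathcal M_\delta$ and a level $k$. We compare the values $V_{M(K)}$, for all large $K$, with a single function $\omega$.

The interval $[0,1]$ is a finite union of slots of level at most $k$ and inner phases of cycles of level $k$. We define $\omega$ successively on these intervals, starting from $\omega(0,\cdot)=0$. On a slot, $\omega$ is the Lipschitz solution of (HJ) given by Lemma 5.1, starting from the value already reached. On an inner phase beginning at $t^*$, it is the time-independent function
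$$\omega\doteq(1-\zeta)\,\omega(t^*-,\cdot)+\zeta\,\omega^*,\qquad \omega^*\doteq\psi_k+\Theta_k(1,\cdot)+\mu(\gamma(t^*)).$$
Here $\zeta$ is smooth, $0\le\zeta\le1$, $\zeta=1$ on $D_{k+1}$, and $\zeta=0$ outside $D_k$.

Put $E_K(t)\doteq\max_{[0,\gamma(t)]}|\mu_K-\mu|$. We claim that, for all large $K$,

$$(3.9)\qquad \|V_{M(K)}(t,\cdot)-\omega(t,\cdot)\|_\infty\le E_K(t)+4h_k\qquad\forall t\in[0,1].$$

On each of the finitely many slots, $\omega$ is Lipschitz, so it also solves $\omega_t+H^M=0$ when $M$ is large. By (S), the left-hand side of (3.9) does not increase there.

On an inner phase, $u_K(t^*,\cdot)=\psi_k+\Theta_k(1,\cdot)$ on $D_k$, and Lemma 3.1(ii) gives $|u_K(t,\cdot)-u_K(t^*,\cdot)|\le\sum_{j>k}h_j\le h_k$. Hence, by (3.6),
$$|V_M-\omega^*|\le E_K(t)+2h_k+\delta_k+e_K\le E_K(t)+4h_k\quad\text{on }D_k.$$
Moreover $V_M(t,x)=V_M(t^*,x)$ wherever $\zeta(x)\ne1$. So $V_M-\omega$ is a convex combination of two quantities that obey (3.9), and the claim follows.

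Choose $K_j\to\infty$ with $\mu_{K_j}\to\mu$, and put $M_j\doteq M(K_j)$. Since $k$ is arbitrary, (3.9) shows that $(V_{M_j})$ is a Cauchy sequence in the uniform norm. Its limit $u^\mu$ is continuous and vanishes for $t=0$ and for $|x|\ge1$. It solves (HJ), because $H^M\to H$ locally uniformly. Identity (2.1) follows from the last statement of Proposition 3.1.

Finally, apply (3.9), with the same $\omega$, along the sequences chosen for $\mu$ and for $\nu$. This gives (2.2) up to an error $8h_k$, and we let $k\to\infty$. □

## 4. REGULARITY, GROWTH AND UNIQUENESS

The notation of this section is independent of that of Section 3. We first record what the usual doubling of variables gives for (1.3).

**Proposition 4.1.** *Let the coefficients in (1.3) be bounded, continuous, and Lipschitz in $x$ uniformly in $t$. Let $u,v$ be bounded continuous solutions of (1.1). Assume that $|v(t,x)-v(t,x')|=o(|x-x'|^{1/2})$ uniformly as $|x-x'|\to0$. Then $u=v$.*

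In particular, no bounded solution of (HJ) with zero initial datum has this regularity. The next result shows that $o$ cannot be replaced by $O$.

**Theorem 4.1.** *There exist $T>0$ and an autonomous Hamiltonian (1.3) in $\mathbb R^2$, with compactly supported Lipschitz coefficients that are smooth outside the origin, for which (1.1) has two distinct compactly supported solutions in $C^{0,1/2}([0,T]\times\mathbb R^2)$ with the same initial datum.*

The last result shows that Corollary 2.2 depends on the two terms in (1.4) having the same growth.

**Theorem 4.2.** *Let $\Sigma_1,\Sigma_2$ be bounded Lipschitz matrices on $\mathbb R^n$, and let $q_1,q_2>1$ with $q_1\ne q_2$. Two continuous solutions of*
$$u_t+|\Sigma_1(x)u_x|^{q_1}-|\Sigma_2(x)u_x|^{q_2}=0\quad\text{in }]0,T[\times\mathbb R^n$$
*that are bounded in absolute value by $C\langle x\rangle$ and agree at $t=0$ coincide.*

*Proof of Proposition 4.1.* Suppose that $u>v$ somewhere. For a small $\eta>0$ and all small $\varepsilon>0$, the function
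$$u(t,x)-v(t,x')-\frac{|x-x'|^2}{2\varepsilon}-\varepsilon\langle x\rangle-\frac\eta{T-t}$$
attains its maximum at a point with $t>0$. Comparing with $(t,x,x)$ gives $|x-x'|^{3/2}=o(\varepsilon)$. So $p\doteq(x-x')/\varepsilon$ satisfies $|x-x'||p|^2\to0$ and $\varepsilon|p|\to0$. The viscosity inequalities give
$$\eta/T^2\le C|x-x'|(1+|p|^2)+C\varepsilon(1+|p|)\to0,$$
a contradiction. For the opposite inequality, consider $-u$ and $-v$. □

*Proof of Theorem 4.1.* Write $x=(y,z)$. For $(y,r)\in\mathbb R^2$ put
$$\rho\doteq\sqrt{y^2+r^2},\qquad \Xi(y,r)\doteq r\rho-\tfrac12yr-y^2 .$$
Since $\Xi_r\ge\rho/2$, the equation $z=\Xi(y,r)$ defines a continuous function $r=U(y,z)$, smooth outside the origin. We have $|U_y|\le C$ and $|U_z|\le C|z|^{-1/2}$, so $U$ is locally $\frac12$-Hölder. Define
$$H(x,p)\doteq p_y^2+10\,y\,p_z+\alpha(x)\,p_z^2,\qquad \alpha\doteq-\Xi_y^2-10\,y\,\Xi_r .$$
The function $\alpha$ is smooth outside the origin and satisfies $\alpha(\lambda y,\lambda^2z)=\lambda^2\alpha(y,z)$ for $\lambda>0$. Hence it is locally Lipschitz. Since $U_z=1/\Xi_r$ and $U_y=-\Xi_y/\Xi_r$, we have $H(x,U_x)=0$ for $x\ne0$.

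In the coordinates $(y,r)=\rho(\sin\theta,\cos\theta)$, the characteristic equation $\dot x=H_p(x,U_x)$ reads
$$\Xi_r\,\dot y=r+(4-2\cos\theta)\,y,\qquad \Xi_r\,\dot r=-10\,y .$$
Consequently
$$\Xi_r\,\rho^2\dot\theta=r^2+(4-2\cos\theta)\,ry+10y^2>0,\qquad \Xi_r\,\frac d{dt}(10y^2+r^2)=20(4-2\cos\theta)\,y^2 .$$
So the characteristics spiral outwards. The quantities $\rho\dot\theta$ and $\dot\rho$ depend only on $\theta$, and

$$(4.1)\qquad \rho\dot\theta>0,\qquad\int_0^{2\pi}\frac{\dot\rho}{\rho\dot\theta}\,d\theta>0 .$$

By homogeneity, $\mathcal N(f)\doteq H\big(x,(\rho f(\theta))_x\big)$ depends only on $\theta$. This defines a quadratic map $\mathcal N:C^1(S^1)\to C(S^1)$ with $\mathcal N(\cos)=0$. Its derivative at $\cos$ is $f\mapsto\rho\dot\theta\,f'+\dot\rho\,f$. By (4.1) and variation of constants, this operator is invertible, and the preimage of the constant $1$ is positive.

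The implicit function theorem gives a smooth curve $c\mapsto f_c\in C^1(S^1)$, $0\le c\le c_0$, with $f_0=\cos$ and $\mathcal N(f_c)=c$. For small $c_0$ we also have $\partial_cf_c\ge\kappa>0$, $f_c(0)\ge\frac12$ and $f_c(\pi)\le-\frac12$. Choose $\rho_0>0$ with $\rho_0|\partial_c^2f_c|\le1$, and $T<\min\{\kappa\rho_0,2c_0\}$. Set
$$v(t,x)\doteq\min_{0\le c\le c_0}\big\{\rho f_c(\theta)-ct+c^2\big\},\qquad 0\le t\le T .$$
This function is locally $\frac12$-Hölder. If $t\le\kappa\rho$, the minimum is attained at $c=0$. So $v=U$ for $t=0$ and on a neighborhood of $\{\rho\ge\rho_0\}$.

For $0<\rho<\rho_0$ the expression in braces is strictly convex in $c$, so it has a unique minimizer $c$. Hence $v$ is $C^1$ there, with $v_t=-c$ and $H(x,v_x)=c$. At $x=0$ no test function touches $v$ from either side, because
$$\operatorname{sgn}(z)\,\big(v(t,0,z)-v(t,0,0)\big)\ge\tfrac12|z|^{1/2}.$$
The same holds for $U$. Thus $U$ and $v$ are solutions with the same initial datum, while $U(0)=0$ and $v(t,0)=-t^2/4$.

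Finally, multiply $H$ by a cut-off function equal to $1$ near $\{\rho\le\rho_0\}$. Multiply $U$ and $v$ by a second cut-off function, equal to $1$ near the support of the first. The resulting functions solve the resulting equation. □

*Proof of Theorem 4.2.* We multiply one solution by a constant close to $1$, as is usual in the convex case (see [5]), and we also dilate time. Let $u,v$ be the two solutions and $T'<T$. For small $\eta>0$ put
$$\mu\doteq e^{2\eta/(q_2-q_1)},\qquad \lambda\doteq e^\eta\mu^{q_1-1},\qquad \tilde u(t,x)\doteq\mu\,u(\lambda t,x).$$
On $[0,T']$ the function $\tilde u$ solves
$$\tilde u_t+e^\eta|\Sigma_1\tilde u_x|^{q_1}-e^{-\eta}|\Sigma_2\tilde u_x|^{q_2}=0 .$$
Choose $r>1$ with $(r-1)q_i\le r$ for $i=1,2$, and let $\Psi\doteq\kappa\eta\,e^t\langle x\rangle^r$. We claim that, for a small $\kappa>0$ independent of $\eta$, the maximum of $\tilde u-v-\Psi$ on $[0,T']\times\mathbb R^n$ is attained at $t=0$.

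Otherwise, we double the space variable with the penalty $|x-x'|^2/(2\varepsilon)$. As $\varepsilon\to0$, this yields points $(t,x,x')$ in a bounded set, with $t>0$, such that $p\doteq(x-x')/\varepsilon$ satisfies $|x-x'||p|\to0$ and
$$\Psi_t\le\Big(|\Sigma_1(x')p|^{q_1}-e^\eta|\Sigma_1(x)(p+\Psi_x)|^{q_1}\Big)+\Big(e^{-\eta}|\Sigma_2(x)(p+\Psi_x)|^{q_2}-|\Sigma_2(x')p|^{q_2}\Big).$$
By convexity, $|\xi|^{q_i}\le e^\eta|\xi'|^{q_i}+C\eta^{1-q_i}|\xi-\xi'|^{q_i}$ for all vectors $\xi,\xi'$. Applying this to both brackets gives
$$\kappa\eta\langle x\rangle^r\le C\sum_i\eta^{1-q_i}|\Psi_x|^{q_i}+o(1)\le C'(\kappa^{q_1}+\kappa^{q_2})\,\eta\langle x\rangle^r+o(1),$$
which is impossible for small $\kappa$. This proves the claim.

Since $|\mu-1|\le C\eta$, we obtain
$$\tilde u-v\le\Psi+\eta\sup_x\big(C\langle x\rangle-\kappa\langle x\rangle^r\big).$$
Letting $\eta\to0$ gives $u\le v$. Exchanging $u$ and $v$ concludes the proof. □

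## 5. APPENDIX

*Lipschitz solutions on a single slot.* The Hamiltonian (3.3) does not satisfy (1.2). However, it becomes independent of the state along the orbits of its two vector fields, and this gives the existence result used in Section 3.

**Lemma 5.1.** *On any slot, and for any bounded Lipschitz initial datum $\omega_0$, equation* (HJ) *has a bounded Lipschitz solution.*

*Proof.* Use the notation of (3.3). For $\xi\in\mathbb R^2$ let $\Phi_\xi\doteq e^{\xi_1Y_k}e^{\xi_2X}$. The two fields commute and are bounded and Lipschitz, so $\Phi$ is an action of $\mathbb R^2$. For each $x$, the function $\xi\mapsto(\omega_0-\varphi)(\Phi_\xi x)$ is bounded and Lipschitz, uniformly in $x$. Let $\Omega^x$ be the bounded Lipschitz solution, with this initial datum, of
$$\Omega_t+\sigma\vartheta^2h_k^{-1}\,\Omega_{\xi_1}\Omega_{\xi_2}=0 .$$
This Hamiltonian does not depend on $\xi$. By the standard theory ([1], [4]), $\Omega^x$ exists, is unique, keeps the Lipschitz constant of its datum, and has a finite speed of propagation. In particular $|\Omega^x(t,0)-\Omega^{x'}(t,0)|$ is bounded by the maximum difference of the two data on a fixed ball, and hence by $C|x-x'|$.

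Therefore $\omega(t,x)\doteq\varphi(x)+\Omega^x(t,0)$ is bounded and Lipschitz. By uniqueness and translation invariance,
$$(\omega-\varphi)(t,\Phi_\xi x)=\Omega^x(t,\xi).$$
If $\phi$ touches $\omega$ at $(t,x)$, then $(\phi-\varphi)(t,\Phi_\xi x)$ touches $\Omega^x$ at $(t,0)$ from the same side. Its $\xi$-derivatives there are $Y_k(\phi-\varphi)$ and $X(\phi-\varphi)$. This gives the viscosity inequalities for (3.3). □

## REFERENCES

[1] M. BARDI AND I. CAPUZZO-DOLCETTA, *Optimal Control and Viscosity Solutions of Hamilton-Jacobi-Bellman Equations*, Birkhäuser, Boston, 1997.

[2] M. COLOMBO, G. CRIPPA AND M. SORELLA, *Anomalous dissipation and lack of selection in the Obukhov-Corrsin theory of scalar turbulence*, Ann. PDE **9** (2023), article 21.

[3] M. G. CRANDALL AND Z. D. HUAN, *On nonuniqueness of viscosity solutions*, Differential Integral Equations **5** (1992), 1247–1265.

[4] M. G. CRANDALL AND P. L. LIONS, *Viscosity solutions of Hamilton-Jacobi equations*, Trans. Amer. Math. Soc. **277** (1983), 1–42.

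[5] F. DA LIO AND O. LEY, *Uniqueness results for second-order Bellman-Isaacs equations under quadratic growth assumptions and applications*, SIAM J. Control Optim. **45** (2006), 74–106.

[6] F. DA LIO AND O. LEY, *Uniqueness results for convex Hamilton-Jacobi equations under $p>1$ growth conditions on data*, arXiv:0810.1435.

[7] L. C. EVANS AND P. E. SOUGANIDIS, *Differential games and representation formulas for solutions of Hamilton-Jacobi-Isaacs equations*, Indiana Univ. Math. J. **33** (1984), 773–797.

[8] S. S. GHOSHAL, A. SYLLA AND P. VENKATESH, *Failure of uniqueness for scalar conservation laws*, arXiv:2601.08771.

[9] S. KOIKE AND O. LEY, *Comparison principle for unbounded viscosity solutions of degenerate elliptic PDEs with gradient superlinear terms*, J. Math. Anal. Appl. **381** (2011), 110–120.

[10] H. QIU AND J. YONG, *Hamilton-Jacobi equations and two-person zero-sum differential games with unbounded controls*, ESAIM Control Optim. Calc. Var. **19** (2013), 404–437.

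[11] F. RAMPAZZO, *Differential games with unbounded versus bounded controls*, SIAM J. Control Optim. **36** (1998), 814–839.

[12] F. RAMPAZZO AND C. SARTORI, *Hamilton-Jacobi-Bellman equations with fast gradient-dependence*, Indiana Univ. Math. J. **49** (2000), 1043–1077.

[13] H. V. TRAN AND Y. YU, *Pathological viscosity solutions of Hamilton-Jacobi equations*, arXiv:2610.05736.

SUBJECT CLASSIFICATION: 49L25, 35F21, 35A02, 49N70.

KEYWORDS: Non-convex Hamiltonians, viscosity solutions, non-uniqueness, differential games, unbounded controls.
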